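# Planks and the Width of the First Layer of Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We find how many threshold nodes are needed in the first layer of a feedforward network that approximates, to uniform error $\varepsilon$, a function on $[0,\rho]^n$ with Lipschitz constant $L$ in the maximum norm. The later layers are arbitrary, but see the input only through the first. For fixed $n\ge2$ and $\varepsilon\to0$, the worst case is

$$\frac{n\rho L}{2\varepsilon}-O\left(\Big(\frac1\varepsilon\log\frac1\varepsilon\Big)^{1/n}\right),$$

even when the hyperplanes are chosen to suit the function. Thus the coordinate grid is asymptotically optimal, constant included. A single function has this leading term as $\varepsilon\to0$, and fixed polynomials come arbitrarily close to it. If one first layer must serve the whole class and $\rho L/2\varepsilon$ is an integer greater than 1, the grid is the only smallest choice.

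## 1 INTRODUCTION

Williamson [10] represents a Lipschitz function by approximating its above sets with unions of isothetic (axis-parallel) rectangles. His bound on the number of nodes begins with the term $n\rho L/2\varepsilon$, which is the cost of a coordinate grid of spacing $2\varepsilon/L$. His architecture, however, allows arbitrary hyperplanes. For a function of one coordinate, hyperplanes that follow the level sets save a factor $n$. We ask whether tilting the hyperplanes can always save *some* fraction of this term, at least for smooth functions. It cannot.

Let $F_{L,C}^{(\rho_1,\dots,\rho_n),n}$ consist of the functions on $\prod_i[0,\rho_i]$ with $|f|\le C$ and $|f(x)-f(x')|\le L\|x-x'\|_\infty$. We write $F_{L,C}^{\rho,n}$ when all sides equal $\rho$. The norm is not named in [10]; here all distances are taken in the maximum norm.

A *first layer* with $m$ nodes outputs the bits $\mathbf 1[u_j\cdot x\ge b_j]$, $j=1,\dots,m$. It *admits* $f$ at accuracy $\varepsilon$ if some function of these bits is everywhere within $\varepsilon$ of $f$. Let $\nu_1(f,\varepsilon)$ be the least such $m$, and put

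$$k=\frac{\rho L}{2\varepsilon}.$$

Divide each axis into $\lceil k\rceil$ equal parts. A function in $F_{L,C}^{\rho,n}$ varies by at most $2\varepsilon$ on each cell, so

$$\nu_1(f,\varepsilon)\le n(\lceil k\rceil-1)<nk. \tag{1}$$

One AND node for each cell and a linear output complete this network.

The closest earlier result is due to Kong, Chen, Langer and Schmidt-Hieber [6, Theorem 1]. They observe that a network with $m$ first-layer nodes has at most $m+1$ constant pieces along any segment, and they show that the resulting lower bound is exact for ridge functions. On our class that bound never exceeds $k$, which leaves a factor $n$ between it and (1). For a layer common to the whole class, one can also compare the $k^n$ cells required with the $\sum_{l\le n}\binom ml$ available. This gives asymptotically $(n!)^{1/n}k$, or about $nk/e$ for large $n$. Table 1 compares these bounds with ours.

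Table 1: Lower bounds on the width of the first layer ($n\ge2$ fixed, $\varepsilon$ small).

| Setting | Bound | Source |
|---|---|---|
| Layer fitted to $f$ | at best $k$ | [6] |
| Layer common to the class | $\sim(n!)^{1/n}k$ | counting cells |
| Layer common to the class | $n(k-1)$ | Theorem 2 |
| Fitted; worst $f$ for each $\varepsilon$ | $nk-O((k\log k)^{1/n})$ | Theorem 3 |
| Fitted; one $f$ for all $\varepsilon$ | $nk-O(k^{10/11})$ | Theorem 4 |
| Fitted; one polynomial for each $\gamma>0$ | $(1-\gamma)nk$ | Theorem 5 |

Our method comes from the plank problem. The midpoints of the short segments in a given direction that a hyperplane cuts form a plank, and Ball's theorem [3] supplies an uncut segment. This settles the case of a common layer. When the layer is chosen after $f$, we must also make the uncut segment fall where $f$ is steep. Most of the paper is devoted to that step.

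## 2 PLANK COVERINGS OF THE CUBE

Write $\ell_j(x)=u_j\cdot x-b_j$, where $u_j\neq0$. Ball [3], extending work of Bang [4], proved the following.

**Theorem 1** *Let $K=-K$ be a convex body and let $h_K(u)=\max_{x\in K}u\cdot x$. If finitely many planks $\{x:|\ell_j(x)|\le w_j\}$ cover $K$, then $\sum_j w_j/h_K(u_j)\ge1$.*

From now on $Q=[-1,1]^n$ and $\|u_j\|_1=1$. We need some control over where the uncovered points lie. The next lemma is Ball's symmetrization step in variational form, with eigenvalue bounds added. (A recent short proof of his theorem is in [1].)

**Lemma 1** *Let $w_j>0$, $W=\sum_jw_j$ and $0<\eta\le1-W$. There is a symmetric matrix $M$, with eigenvalues in $[\eta/n,\,n^2/\eta]$, such that the numbers $c_j=w_j/(u_j\cdot Mu_j)$ satisfy*

$$\sum_jc_j\le1,\qquad \Big\|\sum_j\pm c_jMu_j\Big\|_\infty\le W+\eta\quad\text{for all signs.}$$

*Proof.* Append the coordinate vectors $e_1,\dots,e_n$ to the $u_j$, each with weight $\eta/n$. Sums in this proof run over the enlarged list, whose total weight is $W'=W+\eta\le1$. Let $v_j\in\{-1,0,1\}^n$ be the vector of signs of $u_j$, so that $u_j\cdot v_j=1$. The matrix $A=\sum w_jv_jv_j^T$ has $A\succeq(\eta/n)I$ and $A_{ii}\le W'$.

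Minimize

$$\sum_jw_j\log(u_j\cdot Mu_j)+\operatorname{tr}(AM^{-1})$$

over positive definite $M$. If $\lambda\le\Lambda$ are the extreme eigenvalues of $M$, then every $u_j\cdot Mu_j\ge\lambda/n$ and some $M_{ii}\ge\Lambda/n$. The expression is therefore at least

$$\frac\eta n\log\frac\Lambda\lambda+W'\log\frac\lambda n+\frac{\eta}{n\lambda},$$

so a minimizer exists. At the minimizer the derivative vanishes:

$$MBM=A,\qquad\text{where }B=\sum_jc_ju_ju_j^T .$$

In particular $\operatorname{tr}(AM^{-1})=\operatorname{tr}(MB)=W'$. The Cauchy–Schwarz inequality gives $1\le(u_j\cdot Mu_j)(v_j\cdot M^{-1}v_j)$, whence $\sum c_j\le\operatorname{tr}(AM^{-1})=W'$. A second application gives, for each $i$,

$$\sum_jc_j|(Mu_j)_i|\le\Big(\sum_jc_j\Big)^{1/2}(MBM)_{ii}^{1/2}\le W'.$$

Finally, $(\eta/n)\operatorname{tr}M^{-1}\le\operatorname{tr}(AM^{-1})\le1$. The term of $B$ belonging to the appended $e_i$ shows that $(\eta/n)M_{ii}\le(MBM)_{ii}\le1$. These two inequalities give the eigenvalue bounds. ∎

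Part (a) of the next lemma is a local form of Bang's sign-flipping argument [4]. The volume argument in part (b), by piecewise translations, appears in Bakaev and Polyanskii [2].

**Lemma 2** *Let $M$ be positive definite and let $c_j>0$. Put $\Phi=\sum_jc_j|\ell_j|$ and $q(v)=\frac12v\cdot M^{-1}v$.*

*(a) Suppose that $x$ maximizes $\Phi-q(\cdot-y)$ on $x+rQ$, where $r>0$ and $r\ge2\|c_jMu_j\|_\infty$ for all $j$. Then $|\ell_j(x)|\ge c_j\,u_j\cdot Mu_j$ for all $j$, and*

$$x-y=\sum_j\operatorname{sgn}(\ell_j(x))\,c_jMu_j. \tag{2}$$

*(b) Suppose that $\|\sum\pm c_jMu_j\|_\infty\le a<s$ for all signs. The points that maximize $\Phi-q(\cdot-y)$ on $\mathbf R^n$ for some $y\in(s-a)Q$ form a compact subset of $sQ$ of volume at least $2^n(s-a)^n$.*

*Proof.* (a) Choose signs $\sigma_j$ with $\sigma_j\ell_j(x)=|\ell_j(x)|$, and let $\Psi=\sum c_j\sigma_j\ell_j$. Then $\Psi\le\Phi$, with equality at $x$. Hence $x$ is the maximum point of the concave quadratic $\Psi-q(\cdot-y)$. It follows that $x-y=\sum\sigma_jc_jMu_j$, and that moving from $x$ to $x+v$ lowers this quadratic by $q(v)$.

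Fix $j$, put $w=c_j\,u_j\cdot Mu_j$, and take $v=-2\sigma_jc_jMu_j$. Then $q(v)=2c_jw$ and $\sigma_j\ell_j(x+v)=|\ell_j(x)|-2w$. Since $\Phi\ge\Psi-2c_j\sigma_j\ell_j$ everywhere, maximality gives

$$0\ge-2c_jw-2c_j(|\ell_j(x)|-2w).$$

Thus $|\ell_j(x)|\ge w$.

(b) A maximizer exists for every $y$, because $\Phi$ grows at most linearly. The set in question is closed, and by (2) it lies in $sQ$. It meets none of the hyperplanes $\ell_j=0$. On each cell of their arrangement, the map $x\mapsto y$ given by (2) is a translation. The translated pieces cover $(s-a)Q$. ∎

Combining the lemmas and letting $\eta\to0$, we obtain, for $W<s\le1$,

$$\operatorname{vol}\{x\in sQ:\ |\ell_j(x)|\ge w_j\text{ for all }j\}\ge2^n(s-W)^n. \tag{3}$$

## 3 SEGMENTS THAT A FIRST LAYER FAILS TO CUT

When the domain is a cube, we rescale the argument and the values so that the domain is $Q$, $L=1$ and $\varepsilon=1/k$. The bound $C$ becomes another positive constant, which we still call $C$. Nodes with $u_j=0$ are constant and may be discarded.

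Three observations connect first layers with planks. First, if a layer admits $f$ and has the same output at $x$ and $x'$, then $|f(x)-f(x')|\le2\varepsilon$. Second, the outputs at $x\pm te_i$ agree whenever

$$|\ell_j(x)|>t|u_{ji}|\quad\text{for all }j. \tag{4}$$

Third, since $\sum_{i,j}|u_{ji}|=m$, some direction $i$ has

$$\sum_j|u_{ji}|\le m/n. \tag{5}$$

Below, a *label* is a direction $i\in\{1,\dots,n\}$.

**Lemma 3** *Let $2(n+4)\le D\le k$ and $h=k^{-2}$. Let $t$ be the least multiple of $h$ exceeding $1/k$, and let $z(x)$ be a nearest point of $h\mathbf Z^n$ to $x$. There is a list of $\exp(O_n(k\log k))$ labelled subsets of $Q$, each of volume at least $(D/k)^n$, with the following property. For each first layer with at most $n(k-D)$ nodes there is a listed set $U$, with label $i$, such that for all $x\in U$ the points $z(x)\pm te_i$ lie in $Q$ and produce the same output.*

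*Proof.* Given the layer, choose $i$ by (5) and put $w_j=t|u_{ji}|+h$. Then

$$W\le(k^{-1}+k^{-2})(k-D)+n/k\le1-(D-n-1)/k .$$

Let $U$ be the set in (3) with $s=1-3/k$. As $s-W\ge D/2k$, its volume is at least $(D/k)^n$. For $x\in U$, the point $z(x)$ is within $h/2$ of $x$. It therefore satisfies (4), and $z(x)\pm te_i$ belong to $\Gamma=h\mathbf Z^n\cap Q$.

The same labelled set works for all layers with the same outputs on $\Gamma$. By Sauer's lemma [9], half-spaces cut out at most $(|\Gamma|+1)^{n+1}$ subsets of $\Gamma$. Since $|\Gamma|\le(3k^2)^n$ and there are at most $nk$ nodes, $\exp(O_n(k\log k))$ sets suffice. ∎

We next record the greedy covering argument [7], with a separation condition added.

**Lemma 4** *Suppose given $P$ labelled measurable subsets of $Q$, each of volume at least $v>0$, a finite set $X$, and $s>0$. Put $N=n\lceil2^{n+1}v^{-1}\log 2P\rceil$, and assume that $(|X|+N)(2s)^n\le v/2$. Then there are at most $N$ labelled points in the union of the sets, at distance at least $s$ from each other and from $X$, such that each set contains a point with its own label.*

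*Proof.* Treat the labels in turn, choosing points one at a time. The region excluded by $X$ and the earlier points has volume at most $v/2$. By averaging over $Q$, some permitted point lies in a fraction at least $v/2^{n+1}$ of the sets of the current label that have not yet been hit. After $N/n$ choices fewer than one such set remains. ∎

The sets in Lemma 3 depend on the accuracy. A fixed smooth function needs more: finitely many small cubes, chosen once, that cannot be covered however thin and numerous the planks become. The volume bound (3) does not provide this, since the uncovered set might avoid the cubes. The next lemma does.

**Lemma 5** *Let $n\ge3$ and $0<\eta<1/6$. For every sufficiently small $r>0$ there are $w_0>0$ and a finite set $Z\subset(1-\eta/2)Q$ of labelled points, at mutual distances at least $8r$, with the following property. For any finite family of planks with $0<w_j\le w_0$ and $\sum w_j\le1-3\eta$, and any label $i$, some $x$ within $r/2$ of a point of $Z$ with label $i$ has $|\ell_j(x)|\ge w_j$ for all $j$.*

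*Proof.* Constants may depend on $n$ and $\eta$. To each family of planks with $\sum w_j\le1-3\eta$, attach $M$ and $c_j$ from Lemma 1, and then $\Phi$ and $q$ from Lemma 2.

*Step 1: touching $\Phi$ by flatter paraboloids.* We use a contact set, as in the Alexandrov–Bakelman–Pucci estimate. Apply Lemma 2(b) with $M/(1-\eta)$ in place of $M$, with $a=1-\eta\ge(1-2\eta)/(1-\eta)$, and with $s=1-\eta/2$. We obtain $G\subset(1-\eta/2)Q$, of volume at least $\eta^n$, such that each $z\in G$ has a vector $g$ with

$$\Phi(z+v)\le\Phi(z)+g\cdot v+(1-\eta)q(v)\quad\text{for all }v. \tag{6}$$

*Step 2: there are few essentially different $\Phi$.* Put

$$[\Psi]=\sup\{|\Psi(x)-\Psi(x')|:\ x,x'\in Q,\ \|x-x'\|_\infty\le r\},$$

and let $\tau=r^{9/4}$ and $J=\lceil r^{-13/5}\rceil$. We use Maurey's sampling method, as in [5]. Clipping each $b_j$ to $[-1,1]$ changes $\Phi$ on $Q$ by a constant, so in this step we may assume $|b_j|\le1$.

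Let $\tilde\Phi$ be the mean of $J$ independent random functions, each equal to $|\ell_j|$ with probability $c_j$ and to zero with probability $1-\sum c_j$. Take two points of $r^3\mathbf Z^n\cap Q$ at distance at most $2r$. By Hoeffding's inequality, the increments of $\Phi$ and $\tilde\Phi$ between them differ by more than $\tau$ with probability at most

$$2\exp(-J\tau^2/8r^2)\le2\exp(-r^{-1/10}/8).$$

There are at most $(3r^{-3})^{2n}$ such pairs, so for small $r$ some sample succeeds for all of them. Both functions are 1-Lipschitz, and hence $[\Phi-\tilde\Phi]\le\tau+4r^3$.

Now round the coefficients of the sampled $\ell_j$ towards zero to multiples of $r^3$. This adds at most $2(n+1)r^3$. So, for small $r$, every $\Phi$ has $[\Phi-\tilde\Phi]\le2\tau$ for some $\tilde\Phi$ in a fixed list of at most $(3r^{-3})^{(n+1)J}$ functions.

The matrices $M$ range over a fixed compact set of positive definite matrices. We can therefore divide all the families of planks into $\exp(O(r^{-13/5}\log(1/r)))$ classes so that any two families in one class satisfy

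$$[\Phi-\Phi']\le4\tau,\qquad q'\ge(1-\eta/2)q. \tag{7}$$

*Step 3: choosing $Z$.* Take one representative of each class, and list its set $G$ once with each label. Apply Lemma 4 with $v=\eta^n$, $s=8r$ and $X$ empty. Its hypothesis holds for small $r$, because $r^{\,n-13/5}\log(1/r)\to0$ when $n\ge3$. Let $Z$ be the resulting set.

*Step 4: passing from the representative to its class.* Let a family have data $M',c_j',\Phi',q'$, and let $\Phi,q,G$ belong to its representative. Choose $z\in Z\cap G$ with label $i$, and $g$ as in (6). We may assume $r\le\eta/2$, so that $z+rQ\subset Q$. For $v\in rQ$, (6) and (7) give

$$\Phi'(z+v)-\Phi'(z)-g\cdot v-q'(v)\le4\tau-\tfrac\eta2q(v).$$

The left side vanishes at $v=0$. Any maximizer $v$ of the left side on $rQ$ therefore has $q(v)\le8\tau/\eta$. By the eigenvalue bound, $\|v\|_\infty\le4nr^{9/8}/\eta$, which is less than $r/2$ for small $r$.

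As a function of $x=z+v$, the left side is $\Phi'(x)-q'(x-y)$ plus a constant, where $y=z-M'g$. So the maximizer $x$ maximizes $\Phi'-q'(\cdot-y)$ on $x+(r/2)Q$. The eigenvalue bounds also give $\|c_j'M'u_j\|_\infty\le n^4w_j/\eta^2$. With $w_0=\eta^2r/4n^4$, Lemma 2(a) applies and yields $|\ell_j(x)|\ge w_j$ for all $j$. ∎

## 4 NUMBER OF NODES NEEDED IN THE FIRST LAYER

We begin with a layer that is chosen before the function.

**Theorem 2** *Let $\varepsilon<C$, and suppose that $k_i=\rho_iL/2\varepsilon>1$ for all $i$. A first layer that admits every $f\in F_{L,C}^{(\rho_1,\dots,\rho_n),n}$ at accuracy $\varepsilon$ has at least $\sum_i(k_i-1)$ nodes. If the $k_i$ are integers, this number is attained, and the only hyperplanes that attain it are those of the coordinate grid of spacing $2\varepsilon/L$.*

*Proof.* Map the box onto $Q$, one coordinate at a time, and put $a_{ji}=|u_{ji}|$. Fix $i$, and take $t\in(1/k_i,1)$ with $\varepsilon k_it\le C$. Let $K=\{x\in Q:|x_i|\le1-t\}$. For $x\in K$, the function

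$$\xi\mapsto\varepsilon k_i\max(-t,\min(t,\xi_i-x_i))$$

corresponds to a member of the class, and its values at $x\pm te_i$ differ by more than $2\varepsilon$. So (4) fails at every point of $K$. Since $h_K(u_j)=1-ta_{ji}$, Theorem 1 gives $\sum_jta_{ji}/(1-ta_{ji})\ge1$. Letting $t$ decrease to $1/k_i$,

$$\sum_j\frac{a_{ji}}{k_i-a_{ji}}\ge1. \tag{8}$$

Multiply by $k_i-1$ and sum over $i$:

$$\sum_i(k_i-1)\le\sum_{i,j}a_{ji}\frac{k_i-1}{k_i-a_{ji}}\le\sum_{i,j}a_{ji}=m.$$

Equality forces every $a_{ji}$ to be 0 or 1, so all the hyperplanes are isothetic. By (8), exactly $k_i-1$ of them are then normal to $e_i$. Unless they divide $[-1,1]$ equally, they leave a gap longer than $2/k_i$, and (4) holds for some admissible $t$ and $x$. The grid itself suffices, as in (1). ∎

In the remaining theorems $n\ge2$, $\rho$, $L$ and $C>0$ are fixed, $k=\rho L/2\varepsilon$, and the layer may depend on both $f$ and $\varepsilon$. The upper bounds all come from (1). The proofs use the normalization of section 3.

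**Theorem 3** *For $n\ge2$, as $\varepsilon\to0$,*

$$\max_{f\in F_{L,C}^{\rho,n}}\nu_1(f,\varepsilon)=nk-O\big((k\log k)^{1/n}\big).$$

*Proof.* Apply Lemma 3 with $D=c(k\log k)^{1/n}$, where $c$ is a large constant depending on $n$. As $n\ge2$, this is allowed for large $k$. Form $S\subset h\mathbf Z^n$ by keeping each point independently with probability $p=(h/t)^n\le1/2$, and let

$$f(x)=\min(2t,\operatorname{dist}(x,S)).$$

For large $k$ this function belongs to the class.

Fix a listed set $U$ with label $i$. The set $T=\{z(x)-te_i:x\in U\}$ has at least $(D/kh)^n$ points, so $p|T|\ge(D/2)^n$. Tile space by the cubes $R=t(\alpha+[0,1)^n)$, $\alpha\in\mathbf Z^n$. Let $R^*$ be the concentric half-open cube of side $9t$, which contains $9^n/p$ lattice points. Let $E_R$ be the event that $S\cap R^*$ is a single point $a$, and that $a\in T\cap R$. Then

$$\Pr(E_R)\ge|T\cap R|\,p\,(1-p)^{9^n/p}\ge4^{-9^n}p\,|T\cap R|.$$

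On $E_R$ we have $f(a)=0$ and $f(a+2te_i)=2t>2\varepsilon$, so no layer associated with $U$ admits $f$.

The events with $\alpha$ in one residue class modulo 9 are independent, and the cubes of some class contain at least $9^{-n}|T|$ points of $T$. The probability that no $E_R$ occurs is thus at most $\exp(-9^{-n}4^{-9^n}(D/2)^n)$. For large $c$, the sum of these probabilities over the list is less than 1. Some $f$ therefore has $\nu_1(f,\varepsilon)>n(k-D)$. ∎

The function just constructed depends on $\varepsilon$. At the price of a larger remainder, it need not.

**Theorem 4** *For $n\ge2$ there is a single $f\in F_{L,C}^{\rho,n}$ such that $\nu_1(f,\varepsilon)=nk-O(k^{10/11})$ as $\varepsilon\to0$.*

*Proof.* We define $f$ on increasing finite sets $X_l$, $l\ge l_0$, with Lipschitz constant at most $\lambda_l=1-1/l$ on $X_l$. Here $l_0$ is large and $X_{l_0-1}$ is empty.

At stage $l$, apply Lemma 3 with $l^{11}$ in place of $k$ and with $D=l^{10}$. Write $t_l$ for its $t$. Apply Lemma 4 to the resulting list with $v=l^{-n}$, $X=X_{l-1}$ and $s=10l^2t_l=O(l^{-9})$. We have $N\le l^{n+12}$. Each stage will add at most $2N$ points, so

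$$(|X|+N)(2s)^n=O(l^{13-8n})=o(l^{-n}),$$

and the hypothesis of Lemma 4 holds.

By McShane's theorem [8] and truncation, extend $f$ from $X_{l-1}$ to a $\lambda_{l-1}$-Lipschitz function $g$ on $Q$ with the same maximum modulus. At the first stage take $g=0$. For each chosen point $x$, with label $i$, adjoin the two points $z(x)\pm t_le_i$ and set

$$f(z(x)\pm t_le_i)=g(z(x))\pm\lambda_lt_l .$$

The slope within such a pair is $\lambda_l$. Any other two points, at least one of them new, are at a distance $d\ge s-4t_l\ge6l^2t_l$. At new points $|f-g|\le2t_l$, so the two values differ by at most

$$\lambda_{l-1}d+4t_l\le(\lambda_{l-1}+l^{-2})d\le\lambda_ld.$$

This completes the induction. On $\bigcup X_l$ the function is 1-Lipschitz and bounded by $\sum_{l\ge l_0}t_l\le C$. Extend it to a member of the class.

Given large $k$, take the largest $l$ with $l^{11}/\lambda_l\le k$. The values of $f$ at each pair of stage $l$ differ by $2\lambda_lt_l>2/k=2\varepsilon$. Every layer with at most $n(l^{11}-l^{10})$ nodes gives equal outputs on one of these pairs, and so does not admit $f$. Since $k=l^{11}+O(l^{10})$, the theorem follows. ∎

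Williamson [10, section 5] asks whether his construction can exploit smoothness. As far as the leading constant of the first layer is concerned, even analyticity guarantees no saving.

**Theorem 5** *For $n\ge2$ and every $\gamma>0$ there is a polynomial $f\in F_{L,C}^{\rho,n}$ such that, for all sufficiently small $\varepsilon$,*

$$\nu_1(f,\varepsilon)\ge(1-\gamma)\frac{n\rho L}{2\varepsilon}.$$

*Proof.* We may assume $\gamma<1$. Put $\eta=\gamma/6$.

Suppose first that $n\ge3$. Take $Z$ and $w_0$ from Lemma 5, with $r\le\min(\eta/2,C/5)$. To each $z\in Z$, with label $i$, attach the function

$$\max(0,\ 4r-\|x-z-2re_i\|_\infty).$$

Let $f_0$ be the maximum of these functions. It is 1-Lipschitz. Each function vanishes beyond distance $6r$ from its own $z$, and the points of $Z$ are at least $8r$ apart. Hence $f_0(x)=2r+x_i-z_i$ on $z+rQ$.

Mollify $f_0$ with a kernel supported in $(r/4)Q$, multiply by $1-\eta/2$, and approximate in $C^1(Q)$ by a polynomial. This gives a polynomial $f$ with $|f|\le C$ and $\|\nabla f\|_1\le1$ on $Q$, and with

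$$\partial_if\ge1-\eta\quad\text{on }z+\tfrac34rQ\text{, for each }z\in Z\text{ with label }i. \tag{9}$$

Consider a layer with $m\le(1-6\eta)nk$ nodes. Choose $i$ by (5), and put $t=\varepsilon/(1-2\eta)$ and $w_j=t|u_{ji}|+\eta\varepsilon/n$. Then

$$\sum_jw_j\le\frac{1-6\eta}{1-2\eta}+\eta\le1-3\eta.$$

For small $\varepsilon$, independently of the layer, we also have $w_j\le w_0$ and $t\le r/4$. Lemma 5 gives a point $x$ satisfying (4) within $r/2$ of a point of $Z$ with label $i$. By (9),

$$f(x+te_i)-f(x-te_i)\ge2t(1-\eta)>2\varepsilon.$$

So the layer does not admit $f$.

For $n=2$ the boundary of the square suffices. Choose $r<C/2$ with $1/(2r)$ an integer, and let $f_0(x)=\operatorname{dist}(x,2r\mathbf Z^2)$. The boundary divides into $8/r$ intervals of length $r$, across each of which $f_0$ changes by $r$. Mollifying, scaling and approximating gives a polynomial $f$ in the class with $|f-f_0|\le\eta r/2$. It changes by at least $(1-\eta)r$ across each interval.

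The output of a node changes at most twice around the boundary. Removing these points of change and the division points leaves at most $2m+8/r$ open arcs, with constant output on each. If the layer admits $f$, then $f$ varies by at most $2\varepsilon$ on the closure of each arc. Therefore $2\varepsilon(2m+8/r)\ge8(1-\eta)$, that is, $m\ge2k(1-\eta)-4/r$. For small $\varepsilon$ this exceeds $2k(1-\gamma)$. ∎

The polynomials obtained for $n\ge3$ are not explicit, but a familiar function comes within a factor of about 2. Let $f(x)=\max_lx_l$ on $Q$, let $k>2$, and for a layer that admits $f$ choose $i$ by (5). On the subcube of side 1 where $x_i\ge0$ and all other $x_l\le0$, we have $f=x_i$. For $1/k<t<1/2$, the planks $|\ell_j|\le t|u_{ji}|$ must therefore cover the concentric cube of half-side $1/2-t$. Theorem 1 gives $tm/n\ge1/2-t$, and so $\nu_1(f,\varepsilon)\ge n(k/2-1)$.

## 5 FURTHER WORK

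Our constants are sharp for the maximum norm. The lower bounds also hold for the larger class defined by the Euclidean Lipschitz condition, but there the grid needs about $n^{3/2}\rho L/2\varepsilon$ nodes. We do not know whether that constant is optimal. Segments parallel to the axes cannot decide the matter, since the grid of spacing $2\varepsilon/L$ already cuts all those that need to be cut.

Two finer questions remain for the maximum norm. One is whether the remainder in Theorem 3 is in fact bounded, as it is in Theorem 2. The other is whether a single smooth function can have the limiting constant of Theorem 4, which the polynomials of Theorem 5 only approach.
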